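# Correlation-robust granular instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granular instruments identify spillovers by restricting how shocks covary across units. With constant unit sizes, one latent factor can leave heterogeneous spillovers unidentified. I ask what is identified when sizes change over time, independently of current shocks, and find that cross-sectional dependence can then be left unrestricted. Reweight one period's outcomes with the sizes of the other periods and record the rank of the actual aggregate. Although it is computed from endogenous outcomes, the population version of this rank is independent of every structural unobservable and moves the aggregate monotonically. It recovers a positively weighted average of each unit's spillovers under random, nonlinear responses. Any two distinct size vectors identify linear spillovers, and they identify entire response functions when shocks are additive. An arbitrarily small open set of sizes identifies nonseparable responses. For discrete sizes, I characterize all model-free instruments and all testable implications.

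## 1 Introduction

Countries, banks and investors often respond to an aggregate that they themselves make up. A standard model of this feedback is

$$r_{it}=\phi_i r_{St}+u_{it},\qquad r_{St}=\sum_{i=1}^n S_{it}r_{it},\tag{1}$$

where $S_{it}$ is the size of unit $i$ and $\phi_i$ is its spillover coefficient. Every shock enters the aggregate $r_{St}$, so least squares is inconsistent.

The granular instrumental variables (GIV) method of Gabaix and Koijen (2024) solves this problem by isolating idiosyncratic shocks to large units. Qian (2023) shows that uncorrelated shocks identify a separate $\phi_i$ for every unit. He also shows that second moments cease to identify these coefficients once the shocks contain one factor with unknown loadings. He concludes that researchers must choose between unrestricted heterogeneity and unrestricted correlation.

That negative result holds sizes constant. Yet sizes move in both of Qian's applications, to sovereign debt and to equity holdings, and he notes that his estimator tolerates this. I ask whether the movement is itself a source of identification.

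This paper's main contribution is to show that it is, and that the tradeoff then disappears. Suppose sizes are independent of current shocks, as they are when sizes are predetermined and shocks are independent of the past. Define the *rank instrument* as the rank of $S_t'r_t$ among the numbers $s'r_t$, where $s$ runs over the distribution of size vectors. Theorem 1 shows that this rank is an independent and monotone instrument for $r_{St}$. Response curves may be nonlinear, random and arbitrarily dependent across units. The only substantive condition on them is that the equilibrium is stable.

The reason is as follows. Under other sizes $s$, the aggregate would not have been $s'r_t$, because units would have responded to the change. Stable feedback can amplify or dampen that change, but it cannot reverse it. The data therefore reveal whether each counterfactual equilibrium lies above or below the actual one, and this is all that a rank requires.

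Theorem 2 goes from average spillovers to the full structure. In model (1) with an unrestricted covariance matrix, all coefficients are globally identified if and only if sizes are not constant. Two size vectors also identify unknown nonlinear response functions with additive shocks. For $n\ge3$, any open set of size vectors identifies nonseparable ones. None of these results needs a rank, completeness or genericity condition.

The resulting estimator is a ratio of two sums and is asymptotically normal. I bound its efficiency loss relative to the Gaussian information bound. For finitely many size vectors, I show that every model-free instrument is a function of the same comparisons, and I give a necessary and sufficient condition for the data to be consistent with the model.

**Literature.** Existing GIV methods restrict the dependence among shocks. Hahn, He, Liao and Zhou (2026) allow unknown factor loadings with fixed $n$ and predetermined sizes. They require a common elasticity in a core of units and restrict the idiosyncratic covariances. Banafti and Lee (2022) and Ramachandran (2026) estimate factors in large panels with a common coefficient. Baumeister and Hamilton (2023) allow heterogeneous elasticities under orthogonality restrictions. To my knowledge, no earlier result leaves both heterogeneity and dependence unrestricted.

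Variation in composition has been used elsewhere. Lee (2007) and Graham (2008) use group sizes to identify a common linear peer effect, and market demographics are a familiar instrument for prices (see Berry and Haile, 2024). Comparing a realized variable with counterfactual draws is the idea behind the recentering of Borusyak and Hull (2023). They hold predetermined exposures fixed, whereas I hold equilibrium outcomes fixed, and recentering by the mean then fails (Section 2.2). In model (1), sizes shift second moments, as do the regimes of Rigobon (2003). Kolesár and Plagborg-Møller (2025) show that heteroskedasticity-based estimands can lose their causal meaning under nonlinearity. The rank instrument keeps the average-derivative interpretation of Angrist, Graddy and Imbens (2000).

Imbens and Newey (2009) rank an endogenous variable given the instrument to obtain a control variable. I rank it given the unobservables to obtain an instrument. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify nonlinear models from instruments with small support, assuming a scalar first-stage unobservable. Here all $n$ shocks enter the first stage. My proofs for nonlinear models begin with a change of variables in the density, as in Matzkin (2008).

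**Outline.** Section 2 works through a two-regime example. Section 3 states the main results, Section 4 treats testing, and Section 5 gives extensions. Section 6 concludes. Longer proofs are in Appendix A.

## 2 Simple illustration

**Notation.** Outcomes and sizes are stacked in vectors $r_t$ and $S_t$. Sizes are nonnegative and sum to one. Their distribution is $\mu$, with support $\mathcal S$, and $S^*$ is a draw from $\mu$ that is independent of everything else. I write $\mathbf 1$ for a vector of ones and set $\operatorname{sgn}0=0$. In the linear model, $w(s)=s/(1-\phi's)$. This map is one-to-one because $s=w(s)/\mathbf 1'w(s)$.

### 2.1 Two size regimes

Take model (1), and let $S_t$ equal $s_1$ or $s_2$ with equal probability, where $\phi's_j<1$. The shocks are independent of $S_t$, with mean zero and an arbitrary positive definite covariance matrix $\Sigma$. Solving the model gives $r_{St}=w(S_t)'u_t$.

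For a numerical example, take two countries with

$$s_1=(\tfrac14,\tfrac34)',\qquad s_2=(\tfrac34,\tfrac14)',\qquad \phi=(0.8,\,0)',\qquad \Sigma=I.$$

### 2.2 Two instruments that fail

The regime indicator is exogenous, but it has no first stage because $E[r_{St}\mid S_t]=0$. Moving weight to country 1 raises the aggregate on some dates and lowers it on others. In the language of Imbens and Angrist (1994), compliers and defiers cancel.

The analogy with GIV suggests $(S_t-ES_t)'r_t$ instead. This instrument is relevant but invalid, because the multiplier differs across regimes. In the example its estimand is $(1.10,\,-0.06)'$. Both entries lie outside the range of the true coefficients.

### 2.3 Observing compliers and defiers

In the example, $r_{1t}-r_{2t}$ equals $\frac14(5u_{1t}-u_{2t})$ in regime 1 and $\frac12(5u_{1t}-u_{2t})$ in regime 2. The effect on the aggregate of switching regimes is $\frac5{16}(5u_{1t}-u_{2t})$. All three have the same sign. In general, under either regime,

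$$c_t\equiv\operatorname{sgn}\big((s_2-s_1)'r_t\big)=\operatorname{sgn}\big((w(s_2)-w(s_1))'u_t\big).$$

The econometrician can thus see which dates are compliers. Since $c_t$ depends only on the shocks, $c_tu_{it}$ has the same mean in both regimes. Writing $E_j$ for the expectation in regime $j$,

$$\phi_i=\frac{E_2[c_tr_{it}]-E_1[c_tr_{it}]}{E_2[c_tr_{St}]-E_1[c_tr_{St}]}.$$

The denominator equals $E|(w(s_2)-w(s_1))'u_t|$, which is positive whenever $s_1\ne s_2$.

## 3 General model and main results

### 3.1 Assumptions

**Assumption 1** (Baseline model).

(i) **Model:** There are $n\ge2$ units and a random continuous schedule $R_t:\mathbb R\to\mathbb R^n$. The outcome of unit $i$ would be $R_{it}(p)$ if the aggregate were $p$. Observed outcomes satisfy $r_t=R_t(r_{St})$, where $r_{St}=S_t'r_t$.

(ii) **Stability:** Almost surely, for every $s\in\mathcal S$ there is a number $P_t(s)$ such that

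$$\operatorname{sgn}\big(p-s'R_t(p)\big)=\operatorname{sgn}\big(p-P_t(s)\big)\quad\text{for all }p.\tag{2}$$

(iii) **Exogenous sizes:** $S_t$ is independent of $R_t$, and their distributions do not depend on $t$.

Model (1), with any number of latent factors, is the case $R_t(p)=\phi p+u_t$. Stability is then Qian's condition $\phi's<1$. Part (iii) allows sizes to be persistent and to respond to past shocks.

The number $P_t(s)$ is the equilibrium aggregate under sizes $s$, and $r_t(s)=R_t(P_t(s))$ is the corresponding outcome vector. The strict inequalities in (2) survive small changes in $s$, so $P_t$ is continuous. The law of $r_t(s)$ is therefore a weakly continuous version of the law of $r_t$ given $S_t=s$. The data determine it at every $s\in\mathcal S$, and I denote it by $\Pr_s$.

### 3.2 The rank instrument

**Lemma 1.** *Under Assumption 1(i)–(ii), for all $s,s^*\in\mathcal S$,*

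$$\operatorname{sgn}\big((s-s^*)'r_t(s)\big)=\operatorname{sgn}\big(P_t(s)-P_t(s^*)\big).$$

*Proof.* Apply (2) to the sizes $s^*$ at the point $p=P_t(s)=s'r_t(s)$. ∎

**Definition 1.** The **rank instrument** is

$$z_t=\int\operatorname{sgn}\big((S_t-s)'r_t\big)\,\mu(ds).$$

Its tie-broken version is $U_t=\mu\{s:s'r_t<r_{St}\}+\xi_t\,\mu\{s:s'r_t=r_{St}\}$, where $\xi_t$ is an independent uniform draw on $[0,1]$.

Both are computed without any model parameter. They are related by $z_t=E[2U_t-1\mid S_t,R_t]$.

**Theorem 1** (Validity). *Impose Assumption 1.*

*(i) $U_t$ is uniform on $[0,1]$ and independent of $R_t$. Hence $E[z_t\mid R_t]=0$ and $E[z_t^2\mid R_t]\le\frac13$.*

*(ii) $r_{St}=Q_t(U_t)$ almost surely, for a nondecreasing function $Q_t$ determined by $R_t$.*

*(iii) Suppose $E\|r_t\|<\infty$. Let $\underline P\le\overline P$ be the values $P_t(S_t)$ and $P_t(S^*)$ in increasing order. Then*

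$$\kappa\equiv E[z_tr_{St}]=\tfrac12E[\overline P-\underline P],$$

*which is positive unless $(S_t-S^*)'r_t=0$ almost surely. When $\kappa>0$,*

$$\bar\phi_i\equiv\frac{E[z_tr_{it}]}{E[z_tr_{St}]}=\frac{E\big[R_{it}(\overline P)-R_{it}(\underline P)\big]}{E\big[\overline P-\underline P\big]}.\tag{3}$$

*Proof.* See Appendix A.1. ∎

The estimand (3) averages unit $i$'s slope between two possible equilibria, weighted by the distance between them. The weights are nonnegative and common to all units. By contrast, the baseline GIV estimand need not be a positively weighted average even in the linear model (Qian, 2023, Proposition 1). In model (1), $\bar\phi=\phi$, and $\kappa>0$ whenever sizes vary and $\Sigma$ is nonsingular.

Using only signs may seem wasteful, but at this level of generality nothing else is valid. Let

$$L(s,r)=\{s^*\in\mathcal S:(s-s^*)'r>0\}$$

be the set of size vectors that would have produced a lower aggregate.

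**Proposition 1** (All model-free instruments). *Let $\mathcal S$ be finite. Suppose $E[g(S_t,r_t)]=0$ for every nonrandom schedule satisfying Assumption 1. Then there is a set function $\Psi$ with $\Psi(\emptyset)=\Psi(\mathcal S)=0$ such that*

$$\mu\{s\}\,g(s,r)=\Psi\big(L(s,r)\cup\{s\}\big)-\Psi\big(L(s,r)\big)\tag{4}$$

*at every $r$ for which the numbers $s'r$, $s\in\mathcal S$, are distinct. Conversely, any $g$ defined by (4) satisfies $E[g(S_t,r_t)\mid R_t]=0$ when the $P_t(s)$ are distinct.*

*Proof.* See Appendix A.3. ∎

The rank instrument corresponds to $\Psi(B)=-\mu(B)(1-\mu(B))$.

### 3.3 Identification of spillovers

An object is *identified* if it is the same in all structures that satisfy the stated conditions and generate the same law of $(S_t,r_t)$.

**Theorem 2** (Identification).

*(i) **Linear spillovers.** Take model (1) with $\phi's<1$ on $\mathcal S$. In place of independence, assume only that $\operatorname{Var}(u_t\mid S_t)=\tau(S_t)\Sigma$, for an unknown function $\tau>0$ and an unknown positive definite $\Sigma$. If $\mathcal S$ has at least two points, $\phi$ is identified. If $\mathcal S=\{s\}$, the identified set is the whole half-space $\{\tilde\phi:\tilde\phi's<1\}$.*

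*(ii) **Nonlinear spillovers.** Impose Assumption 1 with $R_t(p)=f(p)+u_t$, where $f$ is $C^1$ and $f(0)=0$. Suppose that for each $s\in\mathcal S$ the map $p\mapsto p-s'f(p)$ is onto $\mathbb R$ with a positive derivative. Suppose also that $(s_1'u_t,s_2'u_t)$ has a positive $C^1$ density on $\mathbb R^2$ for all distinct $s_1,s_2\in\mathcal S$. If $\mathcal S$ has at least two points, $f$ and the law of $u_t$ are identified.*

*(iii) **Nonseparable spillovers.** Impose Assumption 1 with $n\ge3$ and $R_{it}(p)=f_i(p,u_{it})$. Let each $f_i$ be $C^2$, with $f_i(p,\cdot)$ an increasing diffeomorphism of $\mathbb R$ and $f_i(0,u)=u$. Suppose that $\partial_pf_i\ne1$ and $\sum_is_i\partial_pf_i<1$ everywhere, for all $s\in\mathcal S$, and that $u_t$ has a positive $C^1$ density on $\mathbb R^n$. If $\mathcal S$ contains a nonempty relatively open subset of the simplex, $f_1,\dots,f_n$ and the law of $u_t$ are identified.*

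*Proof.* See Appendix A.2. ∎

Part (i) shows that constant sizes are the only case in which the tradeoff arises. It lets sizes affect the means of the shocks and their common volatility in any way. In parts (ii) and (iii), the conditions at $p=0$ are normalizations, and the functions are recovered on their whole domain however little the sizes move. This is possible because a small change in sizes moves the aggregate by a continuum of different amounts, depending on the shocks.

### 3.4 Rank IV estimator

**Definition 2.** The **rank IV estimator** is

$$\hat\phi=\frac{\sum_{t=1}^T\hat z_tr_t}{\sum_{t=1}^T\hat z_tr_{St}},\qquad \hat z_t=\frac1T\sum_{\ell=1}^T\operatorname{sgn}\big((S_t-S_\ell)'r_t\big).$$

**Theorem 3** (Asymptotic normality). *Impose Assumption 1 with $\kappa>0$. Let $(S_t,r_t)$ be strictly stationary and $\beta$-mixing at a geometric rate, with $E\|r_t\|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Define*

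$$e_t=r_t-\bar\phi\, r_{St},\qquad b(s)=E\big[\operatorname{sgn}((S_t-s)'r_t)\,e_t\big],\qquad \eta_t=z_te_t+b(S_t).$$

*Then $\sqrt T(\hat\phi-\bar\phi)\xrightarrow{d}N(0,\Omega/\kappa^2)$, where $\Omega$ is the long-run variance of $\eta_t$.*

**Proposition 2** (Precision in the linear model). *In Theorem 3, let model (1) hold. Suppose $u_t$ has mean zero and positive definite covariance $\Sigma$, and is independent of past shocks and of current and past sizes.*

*(i) $\eta_t$ is a martingale difference sequence, and $\Omega\preceq E[z_t^2u_tu_t']\preceq\Sigma/3$.*

*(ii) Let $u_t$ be Gaussian and $V=\operatorname{Var}(w(S_t))$. With $\Sigma$ unknown, the information about $\phi$ in the likelihood of $r_t$ given $S_t$ is $\mathcal I=\operatorname{tr}(\Sigma V)\Sigma^{-1}+V$. Moreover,*

$$\frac{\Omega}{\kappa^2}\preceq\frac\pi3\,(1+\lambda)\,\frac{E[D^2]}{(E D)^2}\;\mathcal I^{-1},$$

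*where $D=\|\Sigma^{1/2}(w(S_t)-w(S^*))\|$ and $\lambda=\lambda_{\max}(\Sigma V)/\operatorname{tr}(\Sigma V)\le1$.*

*Proof of both results.* See Appendix A.4. ∎

By part (i), the usual heteroskedasticity-robust IV variance formula is conservative even when sizes are persistent. By part (ii), the scalar $\operatorname{tr}(\Sigma V)$ measures the strength of identification for all $n$ coefficients. When sizes move in many directions, so that $\lambda$ is small and $D$ is nearly constant, the factor multiplying $\mathcal I^{-1}$ approaches $\pi/3\approx1.05$. This is the familiar cost of Wilcoxon ranks under normality.

## 4 Testing

### 4.1 Specification

Assumption 1 is refutable. Let $\mathcal S$ be finite. For $B\subseteq\mathcal S$, define the observable function

$$N_B(p)=1\{B=\emptyset\}+\sum_{s\in B}\Pr\nolimits_s\big(L(s,r)=B\setminus\{s\},\ s'r\le p\big)-\sum_{s\notin B}\Pr\nolimits_s\big(L(s,r)=B,\ s'r\le p\big).$$

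**Theorem 4** (Empirical content). *Let $\mathcal S$ be finite, and let each $\Pr_s$ have a Lebesgue density. Under Assumption 1,*

$$N_B(p)=\Pr\big(\{s:P_t(s)\le p\}=B\big).\tag{5}$$

*Furthermore, such a law of $(S_t,r_t)$ is generated by some structure satisfying Assumption 1 if and only if $N_{L(S_t,r_t)}(r_{St})>0$ almost surely.*

*Proof.* See Appendix A.3. ∎

Equation (5) identifies a joint probability for all counterfactual equilibria, although only one is ever observed. In the two-regime setting it has simple implications. The share of dates with $c_t=1$ must be the same in both regimes. On those dates the aggregate must be stochastically larger in regime 2, and on the remaining dates it must be stochastically smaller. Theorem 4 plays the role here that the sharp inequalities of Kitagawa (2015) play for a binary treatment.

### 4.2 Spillover coefficients when sizes move little

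If sizes barely move, the instrument is weak. If they trend, Theorem 3 does not apply. The next test is conservative, but it covers both cases provided there is no feedback from shocks to sizes.

**Proposition 3.** *Condition on an arbitrary path $S_1,\dots,S_T$. Suppose the schedules are conditionally i.i.d. and satisfy Assumption 1(i)–(ii) at these sizes. If $R_{it}(p)=\phi_ip+u_{it}$ for a given unit $i$, then with probability at least $1-\alpha$,*

$$\Big|\sum_{t=1}^T\hat z_t\operatorname{sgn}(r_{it}-\phi_ir_{St})\Big|\le\sqrt{2T\log(2/\alpha)}.$$

*Proof.* By Lemma 1, the $t$-th summand equals $T^{-1}\sum_\ell\operatorname{sgn}(P_t(S_t)-P_t(S_\ell))\operatorname{sgn}(u_{it})$. The summands are thus independent and lie in $[-1,1]$. The mean of the $(t,\ell)$ term is antisymmetric in $(t,\ell)$, so the whole sum has mean zero. Apply Hoeffding's inequality. ∎

Inverting the test gives a confidence set for $\phi_i$. It needs no moments and no model for the other units, and it is valid for every $n$ and $T$.

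## 5 Extensions

### 5.1 Observed explanatory variables

Suppose $S_t$ is independent of $R_t$ only conditionally on an observed $x_t$, such as a measure of volatility. Replace $\mu$ in Definition 1 by the law of $S_t$ given $x_t$. Theorem 1 then holds conditionally on $x_t$, with the same proof. Relevance requires that sizes still vary given $x_t$.

### 5.2 Demand systems

Let demands be $q_t=R_t(p_t)$, and let the price solve $S_t'q_t=Y_t(p_t)$ for a random supply curve $Y_t$. Assume that $(R_t,Y_t)$ is independent of $S_t$, and replace (2) by

$$\operatorname{sgn}\big(Y_t(p)-s'R_t(p)\big)=\operatorname{sgn}\big(p-P_t(s)\big).$$

At the observed price, the left side is $\operatorname{sgn}((S_t-s)'q_t)$. So Lemma 1 and Theorem 1 carry over, with the instrument computed from $q_t$ and with $p_t$ as the regressor. One instrument then recovers average slopes of every demand curve and of the supply curve. Supply and demand shocks may be arbitrarily dependent.

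## 6 Discussion

Changes in unit sizes can replace the covariance restrictions on which granular instruments rely. They produce an observable, independent and monotone instrument, and they identify spillovers that are heterogeneous and nonlinear.

The identifying burden shifts to the exogeneity of sizes. That condition fails if, for example, a unit's shocks become less volatile as it grows, and small violations can matter when $\kappa$ is small. When sizes are nearly constant and shocks are uncorrelated, Qian's estimator will be far more precise.

Several questions remain. I have not measured $\kappa$ in the existing applications. Parts (ii) and (iii) of Theorem 2 establish identification but not rates of estimation. Finally, Lemma 1 relies on a scalar aggregate, so models with several aggregates need a different argument.

## A Main proofs

I drop the index $t$ where possible. Dots denote derivatives in $p$, and tildes mark a second structure that generates the same data.

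### A.1 Proof of Theorem 1

I use the distributional transform (Rüschendorf, 2009). If $Y$ has distribution function $G$ and $\xi$ is an independent uniform variable, then $U=G(Y-)+\xi\,(G(Y)-G(Y-))$ is uniform, and $Y=G^{-1}(U)$ almost surely.

Condition on $R$. By independence, $S$ still has law $\mu$, so $Y=P(S)=r_S$ has distribution function $G(p)=\mu\{s:P(s)\le p\}$. By Lemma 1,

$$\mu\{s:s'r<r_S\}=G(Y-),\qquad \mu\{s:s'r=r_S\}=G(Y)-G(Y-).$$

Hence $U$ is uniform given $R$, and $r_S=G^{-1}(U)$. This proves (ii) and the independence in (i). The moment statements follow from $z=E[2U-1\mid S,R]$ and Jensen's inequality.

For (iii), Lemma 1 gives $E[zr]=E[\operatorname{sgn}(P(S)-P(S^*))\,R(P(S))]$. Exchanging $S$ with $S^*$ and averaging the two expressions,

$$E[zr]=\tfrac12E\big[R(\overline P)-R(\underline P)\big].$$

The same step gives $E[zr_S]=\frac12E[\overline P-\underline P]$. By Lemma 1, $\overline P=\underline P$ if and only if $(S-S^*)'r=0$. ∎

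### A.2 Proof of Theorem 2

**Part (i).** Let $\delta=\phi-\tilde\phi\ne0$. The shocks implied by $\tilde\phi$ are $\tilde u=A(S)u$, where

$$A(s)=I+\delta w(s)',\qquad \det A(s)=\frac{1-\tilde\phi's}{1-\phi's}>0.$$

If $\mathcal S=\{s\}$, then $\operatorname{Var}(\tilde u)$ is positive definite, so every $\tilde\phi$ in the half-space is admissible.

Otherwise, observational equivalence gives $\tau(s)A(s)\Sigma A(s)'=\tilde\tau(s)\tilde\Sigma$ for $\mu$-almost every $s$, and hence at two distinct points $s_1,s_2$. Write $A_j=A(s_j)$. Take $v\ne0$ orthogonal to $\delta$. Then $A_j'v=v$, so $\tilde\tau(s_j)/\tau(s_j)=v'\Sigma v/v'\tilde\Sigma v$ for both $j$. It follows that $A_1\Sigma A_1'=A_2\Sigma A_2'$, which means that

$$M=\Sigma^{-1/2}A_2^{-1}A_1\Sigma^{1/2}$$

is orthogonal. Since $A_1-A_2=\delta(w(s_1)-w(s_2))'$, the matrix $M-I$ has rank one. So $M$ is a reflection and has determinant $-1$. This contradicts $\det A_j>0$. ∎

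**Part (ii).** Fix distinct $s_1,s_2\in\mathcal S$. Let $m_j(p)=p-s_j'f(p)$ and $P_j=P(s_j)$, and let $h$ be the density of $v=(s_1'u,s_2'u)$. Equilibrium requires $m_j(P_j)=v_j$.

*Step 1: $H(p)=h(m_1(p),m_2(p))$ is identified up to a constant.* In regime 1 we observe $P_1$ and $X=(s_2-s_1)'r(s_1)=v_2-m_2(P_1)$. Their joint density is

$$g_1(p,x)=h\big(m_1(p),\,m_2(p)+x\big)\,\dot m_1(p).$$

Symmetrically, regime 2 reveals $g_2(p,x)=h(m_1(p)+x,\,m_2(p))\,\dot m_2(p)$. Both densities are continuous, so they are identified pointwise. We have

$$g_j(p,0)=H(p)\,\dot m_j(p),\tag{6}$$

and the chain rule gives

$$\dot H(p)=g_1(p,0)\,\partial_x\log g_2(p,0)+g_2(p,0)\,\partial_x\log g_1(p,0).$$

The right side is identified. Hence $\tilde H=H+c$ for a constant $c$.

*Step 2: $c=0$.* Suppose not. Exchanging the two structures if necessary, take $c>0$. Then (6) gives $\dot{\tilde m}_2<\dot m_2$ everywhere. Define $a(p,x)$ by $m_2(a)-m_2(p)=x$, and define $\tilde a$ likewise from $\tilde m_2$. Then $\tilde a(p,x)>a(p,x)$ for all $x>0$.

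In the first structure $P_2=a(P_1,X)$, and $X>0$ if and only if $P_2>P_1$. The same holds in the second structure with $\tilde a$. By Lemma 1, the law of $P_2$ given $P_2>P_1$ is identified from regime 2. So $a(P_1,X)$ and $\tilde a(P_1,X)$ have the same law given $X>0$, an event of positive probability. This is impossible, because the second is strictly larger on that event. Thus $c=0$. By (6) and $m_j(0)=0$, we get $\tilde m_j=m_j$.

*Step 3: the remaining directions.* Let $\delta=f-\tilde f$. Step 2 shows that $s_1'\delta=s_2'\delta=0$. For both $j$, the vector

$$r(s_j)-\tilde f(P_j)=u+\delta(P_j)$$

has the law of $\tilde u$, and its inner products with $s_1,s_2$ are $v$. So $u+\delta(P_1)$ and $u+\delta(P_2)$ have the same conditional law given $v$. Given $v$, both $P_j$ are constants, and no probability law is invariant under a nonzero translation. Hence $\delta(P_1)=\delta(P_2)$ almost surely.

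The pair $(P_1,P_2)$ has a positive density on $\mathbb R^2$ and $\delta$ is continuous, so $\delta\equiv\delta(0)=0$. Finally, $u=r-f(r_S)$ is now observed. ∎

**Part (iii).** Let $q_i(p,\cdot)$ be the inverse of $f_i(p,\cdot)$. The vector $X(p)=R(p)-p\mathbf 1$ has a positive $C^1$ density $F(x,p)$. It solves $\dot X=-\zeta(X,p)$, where

$$\zeta_i(x_i,p)=1-(\partial_pf_i)\big(p,\,q_i(p,x_i+p)\big).$$

Each $\zeta_i$ is $C^1$, never vanishes, and depends on $x$ only through $x_i$. Also $s'\zeta>0$ for $s\in\mathcal S$. The density obeys the continuity equation

$$\partial_pF=\operatorname{div}_x(F\zeta).\tag{7}$$

*Step 1: what the data reveal.* Under sizes $s$, the map from outcomes to shocks is $r\mapsto(q_i(s'r,r_i))_i$. It is injective because $p-\sum_is_if_i(p,u_i)$ is strictly increasing in $p$. Its Jacobian determinant is $(s'\zeta)\prod_i\partial_2q_i$. So $r(s)$ has the continuous density $F(x,p)\,s'\zeta(x,p)$, where $p=s'r$ and $x=r-p\mathbf 1$. Therefore

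$$s'(\tilde F\tilde\zeta-F\zeta)(x,p)=0\quad\text{whenever }s\in\mathcal S\text{ and }s'x=0.\tag{8}$$

Let $O\subseteq\mathcal S$ be a nonempty, convex, relatively open set of strictly positive size vectors. Let $C$ be the set of $x\ne0$ that are orthogonal to some $s\in O$. The cone over $O$ is open in $\mathbb R^n$. Hence, for $x\in C$, the vectors $s\in O$ orthogonal to $x$ span $x^\perp$. With $\rho=F/\tilde F$, equation (8) then gives

$$\tilde\zeta=\rho\,\zeta+\beta x\quad\text{on }C\tag{9}$$

for some scalar $\beta(x,p)$. At $x=0$, it gives $\tilde\zeta(0,p)=\rho_0\,\zeta(0,p)$, where $\rho_0=\rho(0,p)$.

*Step 2: $\rho$ and $\beta$ depend only on $p$.* Fix $p$. If $x\in C$ has $x_k=0$, coordinate $k$ of (9) and $\zeta_k(0,p)\neq0$ imply $\rho(x,p)=\rho_0$. For $y\ne0$, set

$$\beta_i(y)=\frac{\tilde\zeta_i(y,p)-\rho_0\,\zeta_i(y,p)}{y}.$$

Take $i\ne j$ and $s\in O$. The vector with $x_i=y$, $x_j=-ys_i/s_j$ and zeros elsewhere lies in $C$. It has a zero coordinate because $n\ge3$. So (9) gives

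$$\beta_i(y)=\beta_j(-ys_i/s_j).$$

As $s$ ranges over $O$, the ratio $s_i/s_j$ covers an open interval. Thus $\beta_j$ is locally constant away from zero. Call its values on the two half-lines $\beta_j^+$ and $\beta_j^-$. We have $\beta_i^+=\beta_j^-$ for all $i\ne j$, and since $n\ge3$, all these values equal one number $\beta_0$. Therefore

$$\tilde\zeta=\rho_0\,\zeta+\beta_0\,x\quad\text{on }\mathbb R^n.$$

Substituting into (8) and using $s'\zeta>0$ gives $F=\rho_0\tilde F$ on $C$.

*Step 3: $\rho_0=1$.* Take distinct $s_1,s_2\in O$ and let $P_j=P(s_j)$. The nonempty open cone $W=\{x:s_1'x<0<s_2'x\}$ lies in $C$ because $O$ is convex. By (2),

$$\int_WF(x,p)\,dx=\Pr(P_1\le p<P_2)=\Pr(P_1\le p,\,P_1<P_2)-\Pr(P_2\le p,\,P_1<P_2).$$

By Lemma 1, the last two probabilities are identified from $\Pr_{s_1}$ and $\Pr_{s_2}$ respectively. So $F$ and $\tilde F$ have the same positive integral over $W$, and $\rho_0=1$ for every $p$.

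*Step 4: $\beta_0=0$.* Now $\tilde F=F$ on $W\times\mathbb R$. Subtracting the two versions of (7) gives

$$\beta_0(p)\,\big(nF+x'\nabla_xF\big)=0\quad\text{on }W.$$

As $x\to0$ within $W$, the term in parentheses tends to $nF(0,p)>0$. So $\beta_0=0$ and $\tilde\zeta=\zeta$.

Both $f_i(p,u)-p$ and $\tilde f_i(p,u)-p$ solve $\dot x=-\zeta_i(x,p)$ with $x(0)=u$, so they coincide. Finally, $u_i=q_i(r_S,r_i)$ is now observed. ∎

### A.3 Proofs of Proposition 1 and Theorem 4

Let $J=|\mathcal S|$. A *chain* is a list $(s_1,r^1),\dots,(s_J,r^J)$ with three properties:

- it uses each size vector once;
- the aggregates $p_k=s_k'r^k$ are strictly increasing;
- $\operatorname{sgn}((s_k-s_j)'r^k)=\operatorname{sgn}(k-j)$ for all $j,k$.

**Lemma 2.** *A list is a chain if and only if it consists of the pairs $(s,r(s))$, ordered by $P(s)$, of a stable schedule whose values $P(s)$ are distinct.*

*Proof.* Such a schedule gives a chain by Lemma 1. Conversely, given a chain, let $R$ interpolate the points $(p_k,r^k)$ linearly and be constant outside $[p_1,p_J]$. The function $p-s_j'R(p)$ has sign $\operatorname{sgn}(k-j)$ at $p_k$, is linear between these points, and has slope one outside them. So (2) holds with $P(s_j)=p_j$. ∎

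**Proof of Proposition 1.** By Lemma 2, the terms $\mu\{s\}g(s,r)$ sum to zero along every chain.

Consider two chains whose first $k$ size vectors form the same set $B$, with $0<k<J$. Denote their aggregates by $p_j$ and $p_j^*$. Since $p_k<p_{k+1}$ and $p_k^*<p_{k+1}^*$, either $p_k<p^*_{k+1}$ or $p^*_k<p_{k+1}$. Say the former holds. The first $k$ pairs of the first chain, followed by the last $J-k$ pairs of the second, then form a chain. Comparing it with the second chain shows that the sums over the first $k$ pairs of the two original chains agree.

Call this common sum $\Psi(B)$, and set $\Psi=0$ on all other sets. If the numbers $s'r$ are distinct, the constant schedule $R\equiv r$ gives a chain in which $(s,r)$ is preceded by exactly the sizes in $L(s,r)$. This yields (4). For the converse, the sum of (4) along a chain telescopes to zero. ∎

**Proof of Theorem 4.** *Necessity.* By Lemma 1 and the density assumption, the $P(s)$ are almost surely distinct, and none has an atom. Let

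$$a=\max_{s\in B}P(s),\qquad b=\min_{s\notin B}P(s),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. By Lemma 1,

$$N_B(p)=\Pr(a<b,\ a\le p)-\Pr(a<b,\ b\le p)=\Pr(a\le p<b).$$

This is (5).

Now let $B\neq\mathcal S$. The set $Z=\{p:N_B(p)=0\}$ is closed. Almost surely $[a,b)$ misses a given countable dense subset of $Z$, and then $(a,b)$ misses $Z$. If in addition $a<b$ and $b\in Z$, then $b$ is the right endpoint of a component of the open set $Z^c$. There are countably many such points, and $b$ has no atoms. Hence $\Pr(a<b,\ b\in Z)=0$. By Lemma 1, this says that $\Pr_s(L(s,r)=B,\ N_B(s'r)=0)=0$ for every $s\notin B$, as required.

*Sufficiency.* Let $\nu=\sum_s\delta_s\otimes\Pr_s$, a measure of mass $J$ on pairs $(s,r)$. Let $\nu_B^{\rm in}$ be its restriction to $\{L(s,r)\cup\{s\}=B\}$, and $\nu_B^{\rm out}$ its restriction to $\{L(s,r)=B\}$. Let $G_B^{\rm in}$ and $G_B^{\rm out}$ be the continuous distribution functions of $s'r$ under these measures. Then

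$$N_B=1\{B=\emptyset\}+G_B^{\rm in}-G_B^{\rm out}.$$

First, $N_B\ge0$ everywhere. If $N_B(p)<0$, the set $\{y\le p:G_B^{\rm out}(y)>1\{B=\emptyset\}+G_B^{\rm in}(p)\}$ has positive mass under $G_B^{\rm out}$. On this set $N_B<0$, contrary to the hypothesis.

Second, inflows and outflows balance. Each pair leaves one set and enters a set with one more element. Hence

$$\sum_BN_B(\infty)=1,\qquad \sum_B|B|\,N_B(\infty)=J.$$

Nonnegativity forces $N_B(\infty)=0$ for all $B\ne\mathcal S$. So $\nu_\emptyset^{\rm out}$ is a probability measure, and $\nu_B^{\rm in}$ and $\nu_B^{\rm out}$ have equal mass for $\emptyset\ne B\ne\mathcal S$.

Now construct a random chain. Draw the first pair from $\nu_\emptyset^{\rm out}$. Suppose the sizes drawn so far form a set $B\ne\mathcal S$, and the last aggregate is $a$. Draw the next pair from $\nu_B^{\rm out}$ conditionally on $G_B^{\rm out}(s'r)=G_B^{\rm in}(a)$.

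The two distribution functions push their measures forward to Lebesgue measure on the same interval, so this transition carries $\nu_B^{\rm in}$ to $\nu_B^{\rm out}$. By induction, the $k$-th pair has law $\sum_{|B|=k-1}\nu_B^{\rm out}$. By hypothesis, the new aggregate $b$ satisfies

$$G_B^{\rm in}(a)=G_B^{\rm out}(b)<G_B^{\rm in}(b)$$

almost surely, so $a<b$. Also, $L(s,r)$ for each pair is the set of earlier sizes, and ties have probability zero. The list is therefore almost surely a chain.

The laws of its $J$ pairs sum to $\nu$, so the vector attached to $s$ has law $\Pr_s$. Convert the chain to a schedule by Lemma 2, and draw $S$ independently from $\mu$. This structure satisfies Assumption 1 and generates the given law. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** I use two results for a strictly stationary, geometrically $\beta$-mixing sequence.

- Suppose a symmetric kernel of order two has uniformly bounded moments of order $2+\epsilon$, under the product of the marginals and under the joint law of any two dates. Then the degenerate term in the Hoeffding decomposition of its U-statistic is $o_p(T^{-1/2})$ (Yoshihara, 1976, Lemma 2).
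- Normalized sums of a centered function with $2+\epsilon$ moments are asymptotically normal, with variance equal to the long-run variance (Ibragimov, 1962).

The average $T^{-1}\sum_t\hat z_te_t$ equals $1-1/T$ times the U-statistic whose kernel is the symmetrization of $\operatorname{sgn}((S_t-S_\ell)'r_t)\,e_t$. This kernel is bounded by $(\|e_t\|+\|e_\ell\|)/2$. Its mean under the product law is $E[z_te_t]=0$, and its first projection is $\eta_t/2$. Hence

$$T^{-1/2}\sum_t\hat z_te_t=T^{-1/2}\sum_t\eta_t+o_p(1)\xrightarrow{d}N(0,\Omega).$$

The same decomposition gives $T^{-1}\sum_t\hat z_tr_{St}\xrightarrow{p}\kappa$. The result follows because $\hat\phi-\bar\phi=\sum_t\hat z_te_t/\sum_t\hat z_tr_{St}$. ∎

**Proof of Proposition 2.** (i) Here $e_t=u_t$. Let $\gamma(v)=E[\operatorname{sgn}(v'u)\,u]$, an odd function. Let $\mathcal F_{t-1}$ be generated by past shocks and by current and past sizes. By Lemma 1,

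$$E[z_tu_t\mid\mathcal F_{t-1}]=\int\gamma\big(w(S_t)-w(s)\big)\,\mu(ds)=-b(S_t).$$

So $\eta_t=z_tu_t-E[z_tu_t\mid\mathcal F_{t-1}]$, and $\Omega=E[\eta_t\eta_t']\preceq E[z_t^2u_tu_t']$. Theorem 1(i) bounds the last matrix by $\Sigma/3$.

(ii) Up to a constant, the conditional log likelihood is

$$\log(1-\phi'S)-\tfrac12\log\det\Sigma-\tfrac12u'\Sigma^{-1}u,\qquad u=r-\phi\, r_S.$$

The score for $\phi$ is $(\Sigma^{-1}uu'-I)\,w(S)$. The scores for $\Sigma$ span the entries of $uu'-\Sigma$. Since $S$ and $u$ are independent, projecting these out leaves $(\Sigma^{-1}uu'-I)(w(S)-Ew(S))$. For fixed $v$, Gaussian fourth moments give

$$\operatorname{Var}\big((\Sigma^{-1}uu'-I)v\big)=(v'\Sigma v)\,\Sigma^{-1}+vv'.$$

Averaging over $v=w(S)-Ew(S)$ gives the formula for $\mathcal I$.

Next, $V\preceq\lambda\operatorname{tr}(\Sigma V)\Sigma^{-1}$ and $E[D^2]=2\operatorname{tr}(\Sigma V)$. Therefore $\Sigma\preceq\frac12(1+\lambda)E[D^2]\,\mathcal I^{-1}$. Theorem 1(iii) gives

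$$\kappa=\tfrac12E\big|(w(S)-w(S^*))'u\big|=\frac{ED}{\sqrt{2\pi}}.$$

Combining these two facts with $\Omega\preceq\Sigma/3$ proves the bound. ∎
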